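# A Square-Root Limit on Depth for the Per-Layer Gradient of Arbitrarily Wired Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dense connectivity, long skip connections and tuned initialization scales are all meant to carry gradients through very deep networks. We determine how far such choices can go. Consider a ReLU network with $N$ neurons, wired along any directed acyclic graph, whose weights are independent centered Gaussians with arbitrary variances. We prove that at effective depth $D$ its Jacobian is typically within relative distance $2\exp(-cD/\sqrt N)$ of a rank one matrix, and that this rate is optimal. Thus no wiring and no choice of variances keeps the Jacobian well conditioned beyond depth of order $\sqrt N$. The same scale governs the norm of the gradient, even when identity skip connections are allowed: for a given number of neurons and a given mean depth, vanilla networks have the smallest relative variance, to leading order.

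## 1 Introduction

Whether a deep network starts to train depends on its gradients at initialization, and these depend on the architecture. Littwin & Wolf (2019) studied the variance of the squared per-layer Jacobian norm in vanilla networks, ResNets and DenseNets. In the last two, a suitable initialization keeps it bounded at every depth. This raises a general question. Can a well chosen architecture make a network of limited size both deep and well behaved, or does it only route the signal along short paths?

We study this question for all wirings at once. For a network $f$ with input $x$ and layer weights $W^k$, the objects of interest are

$$J=\frac{\partial f}{\partial x},\qquad J^k=\frac{\partial f}{\partial W^k}.$$

The gradient of a loss $\mathcal L$ at layer $k$ is $(\partial\mathcal L/\partial f)J^k$. It can fail in two ways. Its norm may fluctuate wildly, which a data-dependent rescaling can repair. Or $J^k$ may be close to rank one, so that the layer receives essentially the same direction whatever the loss or the label. Rescaling the gradient cannot repair this.

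Our contributions are the following. (i) In every network with $N$ neurons and independent centered Gaussian weights, the Jacobians collapse to rank one once the effective depth greatly exceeds $\sqrt N$. (ii) Both the threshold and the rate of collapse are optimal. (iii) We bound the variance of $\|J^k\|^2$ from below for all architectures, ResNets included, with the sharp leading constant. (iv) Concatenated ReLUs do not move the threshold.

## 2 RELATED WORK

Hanin (2018) and Hanin & Rolnick (2018) showed that fluctuations in vanilla ReLU networks are exponential in the sum of the reciprocal widths. Hanin also noted that equal widths are best among vanilla networks with a given number of neurons. Hanin & Nica (2020) proved a log-normal limit, and our Lem. 1 adapts their decoupling of the gates. Littwin & Wolf (2019) and Littwin et al. (2020) treated ResNets and DenseNets through a forward-backward duality for moments. The view of residual networks as collections of short paths is due to Veit et al. (2016). Chen et al. (2022) use a path-based effective depth at infinite width.

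Jacobian spectra are well understood when the width tends to infinity first (Pennington et al., 2017; Dadoun et al., 2025). At finite width, rank collapse goes back to Furstenberg (1963), and has been studied in networks by Daneshmand et al. (2020), Haas et al. (2026) and Everett (2026). For $L$ i.i.d. Gaussian layers of width $n$, the logarithmic gap between the top two singular values grows like $L/n$ (Newman, 1986; see also Hanin & Paouris, 2021). Huang & Hanin (2026) study the top singular value of sums of matrix products. Bednarski et al. (2025) obtain gaps for non-stationary products under non-degenerate noise.

Our setting has no product structure, rotation invariance or lower bound on the variances. A gap linear in depth is in fact false in this generality (Lem. 2). We know of no earlier collapse theorem that is uniform over architectures.

The proof combines Lindeberg's replacement method with the Mermin–Wagner idea of spreading a perturbation over many variables (see Chatterjee, 2019). The interpolating laws in Prop. 1 belong to a family studied by Letac & Wesołowski (2008). The bound (4) uses the averaging test of Addario-Berry et al. (2010).

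## 3 PRELIMINARIES AND NOTATIONS

A network is a finite directed acyclic graph with input, hidden and output nodes. Outputs have no outgoing edges. An edge $(u,v)$ has a weight $w_{uv}$ that is either *fixed* or *random*. Random weights are independent, with $w_{uv}\sim\mathcal N(0,a_{uv})$ and arbitrary $a_{uv}\ge0$. We set $a_{uv}=0$ for absent edges.

Input nodes carry the coordinates of $x$, and every other node computes $z_v=\sum_uw_{uv}y_u$. Some hidden nodes are *neurons*. A neuron outputs $y_v=\alpha_v^+z_v$ if $z_v\ge0$, and $y_v=\alpha_v^-z_v$ otherwise, for fixed slopes $\alpha_v^\pm$. We normalize the ReLU as $(\alpha^+,\alpha^-)=(\sqrt2,0)$. All edges entering or leaving a neuron are random. The remaining nodes output $y_v=z_v$. The number of neurons is $N$.

A *layer* $k$ is a set of non-input nodes, none of which is an ancestor of another, and $W^k$ denotes the random weights entering it. We write $\|\cdot\|$ for the Frobenius norm, and $c,C$ for positive absolute constants. The relative distance to rank one is

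$$\mathcal R(J)=\min_{\operatorname{rank}M\le1}\frac{\|J-M\|}{\|J\|},\qquad \mathcal R(0)=0.$$

**Multi pathway architectures.** A network is *concatenative* if all hidden nodes are neurons and all edges are random. Each neuron then applies its own weights to any selection of earlier nodes. This class contains vanilla networks, DenseNets, randomly wired networks, and any of these under a fixed pruning mask. ResNets are not concatenative, since their identity skips are fixed edges.

## 4 THE SQUARE-ROOT LIMIT

Counting layers overstates the depth when most of the signal skips them. We therefore weight each path by the share of the signal that it carries.

**Definition 1.** *Effective depth: in a concatenative network, set $D_u=0$ at the inputs and*

$$D_v=1+\frac{\sum_ua_{uv}y_u^2D_u}{\sum_ua_{uv}y_u^2},\qquad D=\frac{\sum_ua_{u*}y_u^2D_u}{\sum_ua_{u*}y_u^2},$$

*where $v$ is a neuron, $a_{u*}$ is the sum of $a_{uo}$ over the outputs $o$, and $0/0=0$.*

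Thus $D$ is a weighted average of the number of neurons on input-output paths. Unless the signal dies, it is at least the number on the shortest path. Our main result is the following.

**Theorem 1.** *For every concatenative network with $N$ neurons and a standard Gaussian input, every $L>0$ and every $0<\epsilon\le1$,*

$$\mathbb P\big(D\ge L\ \text{ and }\ \mathcal R(J)\ge\epsilon\big)\le C\left(\frac{\sqrt N\log(2/\epsilon)}{L}\right)^{1/5}.\tag{1}$$

If each node reads all input coordinates with equal variance, then by symmetry (1) holds at every fixed $x\neq0$. The per-layer version needs no such condition.

**Corollary 1.** *In a concatenative network, suppose that every path from layer $k$ to an output passes through at least $L$ further neurons. At any fixed input, with probability at least $1-\kappa$,*

$$\mathcal R(J^k)\le2\exp\big(-c\kappa^5L/\sqrt N\big).\tag{2}$$

The first step removes the nonlinearity. In the *gated network*, each neuron outputs $\tilde y_v=\gamma_v\tilde z_v$. The gates $\gamma_v\in\{\alpha_v^+,\alpha_v^-\}$ are chosen by fair coins, independent of each other, the weights and the input.

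**Lemma 1.** *For a fixed or Gaussian input, any network can be coupled with its gated network so that, almost surely, $y_v^2=\tilde y_v^2$ for all $v$, and the matrices $J^k$ agree up to the signs of their columns. For a Gaussian input, the matrices $J$ also agree.*

We then send two inputs through the gated network and follow their $2\times2$ Gram matrix. Up to scale, this matrix is a point of the unit disc, and the rank one matrices form the boundary. We compare each neuron with a simpler unit that multiplies the incoming Gram matrix by a random scalar. The replacement preserves the means of harmonic functions on the disc, and changes those of superharmonic functions in a known direction.

This lets us compute the response to a small change of variances at every neuron. Away from the boundary, the response is of the order of the depth. A Cramér–Rao argument limits it to order $\sqrt N$.

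We turn to the norm, where fixed edges are allowed. Take a scalar output and a fixed input. For a set $S$ of neurons, let $f_S$ be the sum, over the input-output paths whose neurons are exactly $S$, of the input coordinate times the product of the weights. Define a probability measure and the *mean depth* by

$$\mu_k(S)\propto\mathbb E\|\nabla_{W^k}f_S\|^2,\qquad \bar D=\sum_S|S|\,\mu_k(S).$$

**Theorem 2.** *In any network with $N$ ReLU neurons and $\mathbb E\|J^k\|^2>0$, the variable $X=\|J^k\|^2/\mathbb E\|J^k\|^2$ satisfies*

$$\mathbb EX^2\ge\max\left\{6^{\bar D^2/N},\ \exp\Big[\frac{5\bar D^2}{N}\Big(1-\frac{5\bar D}{N}\Big)\Big]\right\},\tag{3}$$

$$\mathbb E\min(1,X)\le\mu_k(|S|<L)+2e^{-L^2/(8N)}\quad\text{for all }L>0.\tag{4}$$

### 4.1 Vanilla networks

A vanilla network of width $n$ and depth $L$ has $N=nL$ and $\bar D=L$. It satisfies $\mathbb EX^2=(1+5/n)^L\le e^{5\bar D^2/N}$. By (3), no architecture with the same $N$ and $\bar D$ improves this exponent by more than a factor $1-5/n$.

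Two vanilla networks side by side show that Thm. 1 is sharp.

**Lemma 2.** *Let $n\ge16\log(4L)$. Take two disjoint, identically distributed vanilla ReLU networks of width $n$ and depth $L$, each with one input and one output, so that $N=2nL$. With probability at least $1/2$, we have $D=L$ and $\mathcal R(J)\ge\exp[-C(1+L/\sqrt N)]$.*

With linear neurons, Thm. 1 says that a product of $L$ independent $n\times n$ Gaussian matrices with *arbitrary* variance profiles typically has $\mathcal R\le2e^{-c\sqrt{L/n}}$. The best profile slows the i.i.d. rate from $L/n$ to $\sqrt{L/n}$, but it cannot delay the onset beyond order $n$.

### 4.2 Residual networks

Suppose that each residual branch has bounded depth and mean square gain $a$. Under $\mu_k$, a path takes each branch, other than the one containing layer $k$, with probability $a/(1+a)$. The stable scaling $a\sim1/L$ therefore gives bounded mean depth. By Thm. 2, no other scaling or arrangement of skips keeps the relative variance bounded when $\bar D\gg\sqrt N$.

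The conclusion that long paths force rank collapse, however, does require the absence of fixed edges.

**Lemma 3.** *There are ReLU networks with fixed edges and $N=O(L\log L)$, in which every input-output path has at least $L$ neurons, and $J\to I_2$ in probability as $L\to\infty$.*

### 4.3 Densely connected networks

In a DenseNet with fan-in initialization, a path traced backwards jumps to a uniformly chosen earlier layer. The mean depth is of order $\log L$, far below the limit. One might hope to do better by favoring recent layers, pruning connections or stacking dense blocks. Thm. 1 covers all of these. For example, if each of $L$ layers of width $n$, and the output, reads only the previous $s$ layers, then $J$ collapses when $L\gg s^2n$, whatever the variances.

## 5 THE CASE OF CONCATENATED RELU

A concatenated ReLU (Shang et al., 2016) sends $w^1\max(z,0)-w^2\max(-z,0)$ along each outgoing edge, where $w^1,w^2$ are i.i.d. Only one of the two is active, and earlier weights decide which. The active weights therefore form a network of linear neurons with independent Gaussian weights, as observed by Littwin & Wolf (2019). The inactive weights contribute zero columns to $J^k$.

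Hence Thm. 1 and Cor. 1 hold unchanged. The proof of (3) also applies, with the constants $6$ and $5$ replaced by $3$ and $2$. These units improve the constant but keep the $\sqrt N$ limit.

## 6 Conclusions

Under independent centered Gaussian initialization, a well conditioned Jacobian at effective depth $D$ requires order $D^2$ neurons, however they are wired. Bounded relative variance of the gradient has the same cost in terms of mean depth, even with identity skips. Our results concern the Jacobian at one input. They do not cover shared weights, orthogonal initialization or normalization layers, and we have not optimized the exponent $1/5$ in (1).

## References

- Addario-Berry, Broutin, Devroye, Lugosi. On combinatorial testing problems. *Ann. Statist.*, 2010.
- Bednarski, DeWitt, Quas. Effective gaps between singular values of non-stationary matrix products subject to non-degenerate noise. arXiv:2507.04058, 2025.
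- Chatterjee. A general method for lower bounds on fluctuations of random variables. *Ann. Probab.*, 2019.
- Chen et al. Deep architecture connectivity matters for its convergence. arXiv:2205.05662, 2022.
- Dadoun, Hayou, Salam, Seddik, Youssef. On the stability of the Jacobian matrix in deep neural networks. arXiv:2506.08764, 2025.
- Daneshmand, Kohler, Bach, Hofmann, Lucchi. Batch normalization provably avoids rank collapse for randomly initialised deep networks. *NeurIPS*, 2020.
- Everett. Transforming rank. arXiv:2607.14018, 2026.
- Furstenberg. Noncommuting random products. *Trans. AMS*, 1963.
- Haas, Gatine, Cosse, Bouraoui. Why deep Jacobian spectra separate. arXiv:2602.12384, 2026.
- Hanin. Which neural net architectures give rise to exploding and vanishing gradients? *NeurIPS*, 2018.
- Hanin, Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 2020.
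- Hanin, Paouris. Non-asymptotic results for singular values of Gaussian matrix products. *GAFA*, 2021.
- Hanin, Rolnick. How to start training. *NeurIPS*, 2018.
- Huang, Hanin. Top singular value in sum-products of random matrices. arXiv:2607.04047, 2026.
- Letac, Wesołowski. Laplace transforms which are negative powers of quadratic polynomials. *Trans. AMS*, 2008.
- Littwin, Galanti, Wolf. On random kernels of residual architectures. arXiv:2001.10460, 2020.
- Littwin, Wolf. The effect of residual architecture on the per-layer gradient of deep networks. Preprint, 2019.
- Newman. The distribution of Lyapunov exponents: exact results for random matrices. *Comm. Math. Phys.*, 1986.
- Pennington, Schoenholz, Ganguli. Resurrecting the sigmoid in deep learning through dynamical isometry. *NeurIPS*, 2017.
- Shang, Sohn, Almeida, Lee. Understanding and improving convolutional neural networks via concatenated rectified linear units. *ICML*, 2016.
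- Veit, Wilber, Belongie. Residual networks behave like ensembles of relatively shallow networks. *NeurIPS*, 2016.

## 7 PROOFS

Thm. 1 rests on three propositions about the cone $\mathcal K$ of positive semidefinite $2\times2$ matrices. In the coordinates $X_{11},X_{12},X_{22}$, let $\Box=\partial_{12}^2-4\partial_{11}\partial_{22}$.

**Proposition 1.** *Let $A\in\mathcal K$, $y\sim\mathcal N(0,A)$ and $\xi\sim\chi_1^2$. There is a random $Y\in\mathcal K$ such that*

$$\mathbb EH(yy^\top)-\mathbb EH(\xi A)=\tfrac12\det A\cdot\mathbb E\,\Box H(Y)\tag{5}$$

*whenever $H$ is smooth near $\mathcal K$ and its derivatives of order at most two grow at most polynomially on $\mathcal K$.*

*Proof.* First let $H(X)=e^{-\operatorname{tr}\Theta X}$ with $\Theta\succ0$, so that $\Box H=-4\det\Theta\cdot H$. Put

$$E_s=1+2\operatorname{tr}A\Theta+4s\det A\det\Theta.$$

The left side of (5) equals

$$E_1^{-1/2}-E_0^{-1/2}=-2\det A\det\Theta\int_0^1E_s^{-3/2}\,ds.$$

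For $0<s\le1$, let $j$ be negative binomial with $\mathbb Ez^j=(s/(1-(1-s)z))^{3/2}$. Let $Y_s=s\sum_{i=1}^{3+2j}y_iy_i^\top$, where the $y_i$ are independent copies of $y$. Since $d:=\det(I+2sA\Theta)=1-s+sE_s$,

$$\mathbb EH(Y_s)=\mathbb Ed^{-3/2-j}=\Big(\frac{s}{d-1+s}\Big)^{3/2}=E_s^{-3/2}.$$

Taking $Y=Y_s$ with $s$ uniform proves (5) for exponentials.

As functionals of $H$, both sides of (5) are tempered distributions supported on $\mathcal K$. They have the same Laplace transform, so they agree on smooth compactly supported $H$. The transforms $E_s^{-3/2}$ are analytic near $\Theta=0$ uniformly in $s$, so $Y$ has all moments. A smooth cutoff now gives the general case. □

For $Q\in\mathcal K\setminus\{0\}$, define its *shape*

$$\zeta(Q)=\frac{Q_{11}-Q_{22}+2iQ_{12}}{\operatorname{tr}Q+2\sqrt{\det Q}},\qquad \rho=|\zeta|,\qquad\delta=1-\rho^2.$$

A rotation of the plane multiplies $\zeta$ by a phase. If $Q$ has eigenvalues $q_1\ge q_2$, then $\sqrt{q_2/q_1}=(1-\rho)/(1+\rho)\le\delta$.

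When $\nu=Q_{11}>0$, put $m=Q_{12}/\nu$ and $b=\sqrt{\det Q}/\nu$. Then $\zeta=(1-b+im)/(1+b-im)$ is a Möbius function of $m+ib$. With $V=b^2$, the chain rule gives

$$\partial_{22}=\frac{\partial_V}{\nu},\qquad\partial_{12}=\frac{\partial_m-2m\partial_V}{\nu},\qquad\partial_{11}=\partial_\nu+\frac{(m^2-V)\partial_V-m\partial_m}{\nu}.$$

Substituting these, for $Q\succ0$,

$$\Box\big[\psi(\nu)G(m,b)\big]=\frac{\psi}{\nu^2}(G_{mm}+G_{bb})-\frac{2\psi'}{\nu b}G_b.\tag{6}$$

**Proposition 2.** *Let $R,A\in\mathcal K$ with $R_{11}+A_{11}>0$, and let $y,\xi$ be as above. Then $\mathbb EH(yy^\top)\le\mathbb EH(\xi A)$ in each of these cases:*

*(a) $H(X)=F(\zeta(R+X))$, where $F$ is smooth on the closed disc and $\Delta F\le0$;*

*(b) $H(X)=\Big(\dfrac{c_0R_{11}+c_1X_{11}}{R_{11}+X_{11}}\Big)^{1/4}\varphi(b(R+X))$, where $c_0,c_1>0$ and $\varphi(b)=1-e^{-\sqrt{b/\epsilon}}$.*

*In (a), equality holds if $F$ is harmonic.*

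*Proof.* By bounded convergence we may assume $R\succ0$. Then Prop. 1 applies, and it suffices to show that $\Box H\le0$. Case (a) follows from (6) with $\psi=1$, since conformal maps preserve superharmonicity. Applying it to $\pm F$ gives the equality. In (b), the first factor is a function $\psi(\nu)$ with $\psi'/\psi\ge-1/(4\nu)$. Since $\varphi'\ge0$,

$$\Box H\le\frac{\psi}{\nu^2}\Big(\varphi''+\frac{\varphi'}{2b}\Big)=-\frac{\psi\, e^{-\sqrt{b/\epsilon}}}{4\nu^2b\epsilon}\le0.\qquad\square$$

**Proposition 3.** *Let $0<\epsilon\le1$, $t=1-\epsilon/2$ and $\Lambda=\log(2/\epsilon)$. There is a smooth $F$ on the closed disc, with $|F|\le4\Lambda$ and $|\Delta F|\le C(1-t\rho^2)^{-2}$, such that for all $Q\succ0$ and $y\ne0$,*

$$\operatorname{Re}\frac{\dot\zeta}{\omega-t\zeta}\ \ge\ \dot F+\frac{y^\top Q^{-1}y}{10}\,\mathbb 1_{\delta\ge\epsilon}.\tag{7}$$

*Here $\omega=\zeta(yy^\top)$, and dots denote derivatives of $\zeta$ and $F\circ\zeta$ at $Q$ in the direction $yy^\top$.*

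*Proof.* Our $F$ will be radial, so we may rotate to make $Q$ diagonal with $\zeta=\rho$. The map $X\mapsto Q^{1/2}XQ^{1/2}$ multiplies $m+ib$ by $(1-\rho)/(1+\rho)$. It therefore acts on shapes by $M(\beta)=(\beta+\rho)/(1+\rho\beta)$.

Let $\hat y=Q^{-1/2}y$, $\ell=\|\hat y\|^2$ and $\beta=\zeta(\hat y\hat y^\top)$, so that $|\beta|=1$. Since $\zeta(I+s\hat y\hat y^\top)=s\ell\beta/4+O(s^2)$, we have $\dot\zeta=\delta\ell\beta/4$. Also $\omega=M(\beta)$. Put $p=1-t\rho^2$, $q=(1-t)\rho$ and $r=p^2+q^2$. Then $p>q$, $p-\rho q=\delta$, and

$$\frac{\dot\zeta}{\omega-t\zeta}=\frac{\delta\ell}4\cdot\frac{1+\rho\beta}{p+q\bar\beta}.$$

Writing $\beta_1=\operatorname{Re}\beta$,

$$\operatorname{Re}\frac{1+\rho\beta}{p+q\bar\beta}=\frac{\delta+(\rho p+q)\beta_1+2\rho q\beta_1^2}{r+2pq\beta_1}=\frac\delta r+\rho h\beta_1+\frac{2q^2\delta(p^2-q^2)\beta_1^2}{r^2(r+2pq\beta_1)},\tag{8}$$

where

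$$h=\frac{p+1-t}{r}-\frac{2(1-t)p\delta}{r^2}.$$

The last term of (8) is nonnegative. Regard $h$ as a function of $\rho^2$, and set $F=\frac12\int_0^{\rho^2}h$. Then $\dot F=(\delta\ell/4)\rho h\beta_1$. If $\delta\ge\epsilon$, then $q\le\delta/2$ and $p\le3\delta/2$, so $\delta^2/(4r)\ge1/10$. This proves (7).

Finally, $1-t\le p$, $\delta\le p$, $r\ge p^2$ and $|r'|\le3p$, where primes denote derivatives in $\rho^2$. Hence $|h|\le4/p$ and $|h'|\le C/p^2$. The bounds on $F$ and on $\Delta F=2(h+\rho^2h')$ follow. □

### 7.1 PROOF OF LEMMA 1

Start from the gated network, with weights $\tilde w$ and gates $\gamma_v=\alpha_v^{s_v}$ for fair signs $s_v$. At neurons let $\tau_v=s_v\operatorname{sign}\tilde z_v$, with $\operatorname{sign}0=1$. Elsewhere let $\tau_v=1$. Set $w_{uv}=\tau_u\tau_v\tilde w_{uv}$, which leaves the fixed edges unchanged.

Reveal the nodes in topological order. When $v$ is reached, the earlier signs $\tau_u$ are known. The sign $\tau_v$ is either constant, or fair and independent of the past and of the weights $\tilde w$ entering $v$. By symmetry of those weights, $w$ has the correct law given $x$.

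By induction, $z_v=\tau_v\tilde z_v$ and $y_v=\tau_v\tilde y_v$. Indeed, at a neuron $z_v=s_v|\tilde z_v|$, so its output is $\gamma_vz_v$.

Given the gates, each $\tilde z_v$ is a polynomial in the random weights, and also in $x$ when $x$ is Gaussian. Almost surely it is either the zero polynomial or nonzero at the sampled point. The identities therefore persist in a neighborhood with the signs frozen, and we may differentiate them. □

### 7.2 PROOF OF THEOREM 1

By Lem. 1 we may work in the gated network. Condition on the gates, and absorb $\gamma_v^2$ into the variances entering $v$. This leaves $D$ unchanged and makes the network linear.

For later use, we allow each input node to carry any fixed linear form in $x$. We may assume that a path of positive variances joins a nonzero form to an output, since otherwise $J=0$. Let $t,\Lambda,F$ be as in Prop. 3.

**Step 1: hybrid networks.** Let $x'$ be an independent copy of $x$. From now on, $y_u\in\mathbb R^2$ denotes the pair of values of node $u$ at $x$ and $x'$. The depths are computed from the first coordinates $y_{u,1}$.

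Number the neurons $1,\dots,N$ in topological order, after the inputs. Let $\mathcal F_v$ be generated by $x,x',y_1,\dots,y_v$. Given $\mathcal F_{v-1}$,

$$y_v\sim\mathcal N(0,K_v),\qquad K_v=\sum_{u<v}a_{uv}y_uy_u^\top.$$

Take i.i.d. $\xi_v\sim\chi_1^2$, independent of everything else. For $0\le v\le N$ and $u\le v$, define by backward recursion

$$B_u^v=a_{u*}+\sum_{v'>v}a_{uv'}\xi_{v'}B_{v'},\qquad B_v=B_v^v,\qquad Q_v=\sum_{u\le v}B_u^vy_uy_u^\top.$$

Thus $Q_v$ is the output Gram matrix when every neuron $v'>v$ passes on $\xi_{v'}$ times the matrix it receives. By the assumption above, $(Q_v)_{11}>0$ almost surely.

Let $\mathcal G_v$ be generated by $\mathcal F_{v-1}$ and $\xi_{v+1},\dots,\xi_N$. With $R_v=\sum_{u<v}B_u^vy_uy_u^\top$,

$$Q_{v-1}=R_v+\xi_vB_vK_v,\qquad Q_v=R_v+B_vy_vy_v^\top.\tag{9}$$

Given $\mathcal G_v$, this is the situation of Prop. 2 with $R=R_v$ and $A=B_vK_v$. We write $\zeta_v,\delta_v,b_v,F_v$ for values at $Q_v$. Put $\ell_v=\operatorname{tr}(Q_{v-1}^{-1}\xi_vB_vK_v)$, with $\ell_v=0$ if $Q_{v-1}$ is singular. The next two steps prove

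$$\sum_v\mathbb E\big[\ell_v\mathbb 1_{\delta_{v-1}\ge\epsilon}\big]\le C\Lambda\sqrt N.\tag{10}$$

**Step 2: a perturbation that depends on direction.** Let $\lambda_u\in[-1,1]$ be $\mathcal F_{v-1}$-measurable, and set $\dot K=\sum_{u<v}\lambda_ua_{uv}y_uy_u^\top$. Let $S_v$ be the score of $y_v$ in the family $\mathcal N(0,K_v+s\dot K)$ at $s=0$, computed on the range of $K_v$. Since $-K_v\preceq\dot K\preceq K_v$,

$$\mathbb E[S_v\mid\mathcal F_{v-1}]=0,\qquad\mathbb E[S_v^2\mid\mathcal F_{v-1}]=\tfrac12\|K_v^{-1/2}\dot KK_v^{-1/2}\|^2\le1.$$

For $j\ge1$ the function $\zeta^j$ is harmonic. Applying Prop. 2(a) at the neurons after $v$ gives $\mathbb E[\zeta_N^jS_v]=\mathbb E[\zeta_v^jS_v]$. By the definition of the score, and Prop. 2(a) with the perturbed covariance,

$$\mathbb E[\zeta_v^jS_v\mid\mathcal G_v]=\frac{d}{ds}\Big|_{s=0}\mathbb E\Big[\zeta\big(R_v+\xi_vB_v(K_v+s\dot K)\big)^j\,\Big|\,\mathcal G_v\Big].$$

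Let $\dot\zeta_{uv}$ be the derivative of $\zeta$ at $Q_{v-1}$ in the direction $\xi_vB_va_{uv}y_uy_u^\top$. It vanishes if $Q_{v-1}$ is singular, because the range does not change. Otherwise the formula $\dot\zeta=\delta\ell\beta/4$ gives $\sum_u|\dot\zeta_{uv}|\le\ell_v/4\le1/2$. The same formula bounds the derivative uniformly for $|s|\le1/2$, so we may differentiate under the expectation:

$$\mathbb E[\zeta_N^jS_v]=\mathbb E\Big[j\zeta_{v-1}^{j-1}\sum_u\lambda_u\dot\zeta_{uv}\Big].$$

Apply this to the real and imaginary parts of $\lambda_u=\bar\omega_u^{\,j}$, where $\omega_u=\zeta(y_uy_u^\top)$, omitting nodes with $y_u=0$. The scores are martingale differences and $|\zeta_N|\le1$. By Cauchy–Schwarz,

$$\Big|\sum_{u,v}\mathbb E\big[j\zeta_{v-1}^{j-1}\bar\omega_u^{\,j}\dot\zeta_{uv}\big]\Big|\le\sqrt{2N}.$$

Multiply by $t^{j-1}/j$ and sum over $j$. These coefficients sum to $\Lambda/t\le2\Lambda$, so

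$$\Big|\sum_{u,v}\mathbb E\frac{\dot\zeta_{uv}}{\omega_u-t\zeta_{v-1}}\Big|\le2\Lambda\sqrt{2N}.$$

For fixed $v$ the directions sum to $\xi_vB_vK_v$. Prop. 3 therefore yields

$$\frac1{10}\sum_v\mathbb E\big[\ell_v\mathbb 1_{\delta_{v-1}\ge\epsilon}\big]+\sum_v\mathbb E\Big[\xi_v\frac{\partial F_{v-1}}{\partial\xi_v}\Big]\le2\Lambda\sqrt{2N}.\tag{11}$$

**Step 3: a perturbation of scale.** We bound the second sum in (11). Integration by parts for $\chi_1^2$ gives $\mathbb E[\xi g'(\xi)]=\mathbb E[g(\xi)(\xi-1)/2]$. Let $T_v=\sum_{v'>v}(\xi_{v'}-1)/2$. The sum equals

$$\sum_{v=1}^N\mathbb E[F_{v-1}(T_{v-1}-T_v)]=\mathbb E[F_0T_0]+\sum_{v=1}^N\mathbb E[(F_v-F_{v-1})T_v].$$

The first term is at most $4\Lambda\sqrt N$ in absolute value.

For the others, let $G=\log\frac{1-t\rho^2}{1-t}\in[0,\Lambda]$, and write $G_v$ for its value at $Q_v$. Since $\Delta G=-4t(1-t\rho^2)^{-2}$, both functions $CG\pm F$ are superharmonic. By Prop. 2(a),

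$$\big|\mathbb E[F_v-F_{v-1}\mid\mathcal G_v]\big|\le C\,\mathbb E[G_{v-1}-G_v\mid\mathcal G_v].$$

The variables $T_v$ and $M_v=\max_{v'\ge v}|T_{v'}|$ are $\mathcal G_v$-measurable, and $M_v\le M_{v-1}$. Hence

$$\sum_v\big|\mathbb E[(F_v-F_{v-1})T_v]\big|\le C\sum_v\mathbb E[(G_{v-1}-G_v)M_v]\le C\sum_v\mathbb E[G_{v-1}M_{v-1}-G_vM_v]\le C\Lambda\,\mathbb EM_0.$$

Doob's inequality gives $\mathbb EM_0\le\sqrt{2N}$. This proves (10) for every $0<\epsilon\le1$.

**Step 4: accumulating depth.** For $\eta>0$ define

$$\theta_v=\frac{\sum_{u\le v}B_u^vy_{u,1}^2(\eta+D_u)}{(Q_v)_{11}},\qquad\pi_v=\frac{\xi_vB_v(K_v)_{11}}{(Q_{v-1})_{11}}.$$

Then $\theta_0=\eta$, $\theta_N=\eta+D$ and $\theta_v\ge\eta$. Apply Prop. 2(b) to (9) with

$$c_1=\eta+D_v,\qquad c_0(R_v)_{11}=\sum_{u<v}B_u^vy_{u,1}^2(\eta+D_u),$$

taking $c_0=\eta$ if $(R_v)_{11}=0$. Both constants are $\mathcal G_v$-measurable.

The ratio in Prop. 2(b) equals $\theta_v$ at $X=B_vy_vy_v^\top$. By Def. 1, it equals $\theta_{v-1}+\pi_v$ at $X=\xi_vB_vK_v$. Therefore

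$$\mathbb E[\theta_v^{1/4}\varphi(b_v)]\le\mathbb E[\theta_{v-1}^{1/4}\varphi(b_{v-1})]+\eta^{-3/4}\,\mathbb E[\pi_v\varphi(b_{v-1})].\tag{12}$$

If $Q_{v-1}$ is singular then $\varphi(b_{v-1})=0$, and otherwise $\pi_v\le\ell_v$.

Rotating the pair $(x,x')$ rotates all the $y_u$ together. It preserves their joint law, and fixes $\ell_v$ and $\delta_{v-1}$. If the top eigenvector of $Q$ makes an angle $\vartheta$ with the first axis, then $b\le\delta/\cos^2\vartheta$. Since $\varphi(b)\le\min(1,(b/\epsilon)^{1/4})$, the average of $\varphi(b)$ over rotations is at most $C\min(1,(\delta/\epsilon)^{1/4})$. By (10),

$$\sum_v\mathbb E[\pi_v\varphi(b_{v-1})]\le C\int_0^1\sum_v\mathbb E\big[\ell_v\mathbb 1_{\delta_{v-1}\ge\epsilon s^4}\big]\,ds\le C\Lambda\sqrt N.$$

Sum (12) over $v$ with $\eta=\Lambda\sqrt N$. This gives $\mathbb E[D^{1/4}\varphi(b_N)]\le C(\Lambda\sqrt N)^{1/4}$, and so

$$\mathbb P(D\ge L,\ b_N\ge\epsilon)\le C\big(\sqrt N\log(2/\epsilon)/L\big)^{1/4}.\tag{13}$$

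**Step 5: returning to the Jacobian.** Let $\Sigma$ be the expectation of $J^\top J$ over the weights entering the outputs. Then $Q_N=[x\ x']^\top\Sigma\,[x\ x']$. Put

$$\Pi=I-\frac{xx^\top\Sigma}{x^\top\Sigma x},\qquad\Sigma'=\Pi^\top\Sigma\Pi,\qquad\text{so that}\quad b_N^2=\frac{x'^\top\Sigma'x'}{x^\top\Sigma x}.$$

Since $J-J\Pi$ has rank at most one, $\mathcal R(J)\le\|J\Pi\|/\|J\|$.

A centered Gaussian vector $Z$ with $\mathbb E\|Z\|^2=1$ satisfies $\mathbb P(\|Z\|^2>s)\le1/s$. It also satisfies

$$\mathbb P(\|Z\|^2<1/s)\le e\,\mathbb Ee^{-s\|Z\|^2}\le e(1+2s)^{-1/2}.$$

Apply these bounds conditionally. For $s\ge1$, outside an event of probability $Cs^{-1/2}$,

$$\|J\Pi\|^2\le s\operatorname{tr}\Sigma'\le s^2x'^\top\Sigma'x',\qquad x^\top\Sigma x\le s\operatorname{tr}\Sigma\le s^2\|J\|^2.$$

In that case $\mathcal R(J)\le s^2b_N$.

Let $\tau=\sqrt N\log(2/\epsilon)/L$, which we may assume is less than $1$, and take $s=1/\tau$. Using (13) with $\epsilon/s^2$ in place of $\epsilon$, the left side of (1) is at most

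$$C\tau^{1/2}+C\big(\tau(1+3\log(1/\tau))\big)^{1/4}\le C\tau^{1/5}.\qquad\square$$

### 7.3 PROOF OF COROLLARY 1

In the gated network, the column of $J^k$ for the edge $(u,v)$ is $\gamma_v\tilde y_u\,\partial\tilde f/\partial\tilde y_v$. Condition on the gates and on the weights entering the ancestors of the layer. Then $J^k$ is the matrix of a linear Gaussian network on the descendants of the layer. Its input nodes are the nodes $v$ of the layer, carrying fixed linear forms with coefficients $\gamma_v\tilde y_u$.

Sec. 7.2 applies to this network. Either its matrix is zero, or its effective depth is at least $L$. Choosing $\epsilon$ so that the right side of (1) equals $\kappa$ gives (2), which is trivial if this $\epsilon$ exceeds $1$. □

### 7.4 PROOF OF THEOREM 2

We work in the gated network. We first show that there are i.i.d. variables $\xi_v=\gamma_v^2g_v^2$, with $g_v$ standard normal and independent of the gates, such that

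$$\mathbb E[X\mid\xi]=Z:=\sum_S\mu_k(S)\prod_{v\in S}\xi_v.\tag{14}$$

For $S\ne S'$, the polynomials $f_S$ and $f_{S'}$ have no monomial in common. Distinct multilinear monomials in the weights are orthogonal. Hence, if the gates are replaced by constants $t_v$, the mean of $\|J^k\|^2$ is

$$\sum_S\mathbb E\|\nabla_{W^k}f_S\|^2\prod_{v\in S}t_v^2.$$

We must show that conditioning on $\xi$ has the same effect as setting $t_v^2=\xi_v$.

The entries of $J^k$ are $\tilde y_ud_v$, where $d_v=\partial\tilde f/\partial\tilde z_v$. The first factors depend on the strict ancestors of the layer, and the second on the layer and its descendants. The two families are independent. Moreover, the $d_v$ are the node values of the gated network on the latter set, with reversed edges and input $1$. It thus suffices to treat the squared node values of a gated network. Neurons in neither set receive fresh variables.

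At each neuron, in topological order, write $\tilde z_v=g_v(\sum_ua_{uv}\tilde y_u^2)^{1/2}$, using a fresh $g_v$ if the sum vanishes. The $g_v$, the gates and the random weights entering non-neurons are independent, and they determine all node values. Condition on the $g_v$ and the gates.

A neuron satisfies $\tilde y_v^2=\xi_v\sum_ua_{uv}\tilde y_u^2$. Any other node is a constant plus a fixed linear combination of terms $\tilde w_{uv}\tilde y_u$, over random edges entering non-neurons. These terms are centered and orthogonal, since the later weight in any pair is independent of the other factors. The conditional second moments therefore obey the same recursion as under the constants $t_v^2=\xi_v$. This proves (14).

In a vanilla network the recursion involves no averaging over weights. There $X=Z$ is a product of $L$ independent averages of $n$ variables $\xi_v$. As $\mathbb E\xi_v=1$ and $\mathbb E\xi_v^2=6$, this gives the formula in Sec. 4.1.

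In general, take independent $S,S'\sim\mu_k$. Then $\mathbb E|S\cap S'|=\sum_v\mu_k(v\in S)^2\ge\bar D^2/N$, so

$$\mathbb EX^2\ge\mathbb EZ^2=\mathbb E\,6^{|S\cap S'|}\ge6^{\bar D^2/N}.$$

Next let $s=\bar D/N$ and $T=\prod_v(1+s(\xi_v-1))$. We have $\mathbb ET^2=(1+5s^2)^N$ and $\mathbb E[ZT]=\mathbb E(1+5s)^{|S|}\ge(1+5s)^{\bar D}$. By Cauchy–Schwarz,

$$\log\mathbb EZ^2\ge2\bar D\big(5s-\tfrac{25}2s^2\big)-5Ns^2=\frac{5\bar D^2}N\Big(1-\frac{5\bar D}N\Big).$$

This proves (3).

Finally, let $\mathcal A$ be the event that at least $N/2+L/4$ of the $\xi_v$ are positive. Hoeffding's inequality gives $\mathbb P(\mathcal A)\le e^{-L^2/(8N)}$. Under the density $\prod_{v\in S}\xi_v$ the variables remain independent, and this count has mean $(N+|S|)/2$. For $|S|\ge L$, the complement of $\mathcal A$ then has probability at most $e^{-L^2/(8N)}$. Now (4) follows from $\mathbb E\min(1,X)\le\mathbb P(\mathcal A)+\mathbb E[Z\mathbb 1_{\mathcal A^c}]$. □

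### 7.5 PROOF OF LEMMA 2

Here $J=\operatorname{diag}(J_1,J_2)$. Given the numbers $k_l$ of open gates in its layers, $J_i^2$ is a constant times a product of independent variables $\chi_1^2\prod_{l=1}^L\chi_{k_l}^2$.

With probability at least $1-2Le^{-n/8}\ge7/8$, all $2L$ counts are at least $n/4$. Condition on this event. Then $D=L$, and the counts remain i.i.d. with variance $O(n)$.

For $k\ge n/4$, the variable $\log\chi_k^2$ has variance $O(1/n)$, and its mean is $O(1/n)$-Lipschitz in $k$. Hence $\log|J_1/J_2|$ is centered with variance $O(1+L/n)=O(1+L^2/N)$. Chebyshev's inequality completes the proof. □

### 7.6 PROOF OF LEMMA 3

Consider the scalar ResNet $h_j=h_{j-1}+r_j$ for $j\le T$, where $r_j=w_j'\sqrt2\max(w_jh_{j-1},0)$. Let the block output be $-\sum_jr_j$, read from the nodes $r_j$ by fixed edges. Every path through the block meets a neuron, and the output equals $h_0-h_T$.

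In the gated network, the derivative of the block is $1-\prod_j(1+\gamma_j\tilde w_j\tilde w_j')$. For all real $z$ we have $|1+z|^{1/2}\le1+z/2-z^2/8+C|z|^3$. A small fixed weight variance therefore gives $\kappa:=\mathbb E|1+\gamma\tilde w\tilde w'|^{1/2}<1$.

For $T=\lceil C\log L\rceil$, the derivative differs from $1$ by more than $L^{-2}$ with probability at most $L\kappa^T\le L^{-2}$. Placing $L$ blocks in series, and taking two disjoint copies, proves the lemma. □
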